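\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\load}{load}
\DeclareMathOperator{\lev}{lev}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PV}{\mathsf{PV}}
\newcommand{\Tw}[1]{\mathsf{T}^{#1}_2}
\newcommand{\Sw}[1]{\mathsf{S}^{#1}_2}
\newcommand{\APC}{\mathsf{APC}_2}
\newcommand{\PLS}{\mathrm{PLS}}
\newcommand{\CPLS}{\mathrm{CPLS}}
\newcommand{\bits}[1]{\{0,1\}^{#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The strength of the Termination Theorem\\ for polynomial-time transition invariants}
\author{Claude}
\date{Autonomous unpublished manuscript}

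\begin{document}
\maketitle

\begin{abstract}
We study the termination rule of Podelski and Rybalchenko for states of polynomial length and for inductive transition invariants computable in polynomial time. We prove that, over $\PV$, the soundness of this rule is equivalent to the bounded arithmetic $\Tw2$. Consequently, deterministic programs with polynomial-time steps, such a transition invariant, and a polynomial-time state invariant certifying their output solve exactly the search problems reducible to coloured polynomial local search. The main step is a proof in $\Tw2$ that every exponentially large Boolean matrix with polynomial-time entries has a lexicographically least row.
\end{abstract}

\section{Introduction}

By the Termination Theorem of Podelski and Rybalchenko \cite{PR}, a program terminates as soon as the transitive closure of its transition relation $R$ is covered by finitely many well-founded relations. As a proof rule it is used in the following way. One exhibits relations $T_1,\dots,T_k$, each of which decreases some weight function with values in $\NN$ and so has height at most $\omega$. Then one checks that their union $T$ contains $R$, and that $T$ is preserved when a step of $R$ is appended. Such a $T$ is an \emph{inductive transition invariant}.

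Berardi, Oliva and Steila \cite{BOS} asked how much can be proved with transition invariants of height $\omega$. When the program, the relations and the weights are primitive recursive, they found that the functions computed are exactly the primitive recursive ones. Finer time bounds are given in \cite{FFSS,SY}, and ordinal bounds in \cite{BG}. At this scale the rule has the same power as lexicographic ranking functions. But the comparison goes through the whole history of a run, which in \cite{BOS} is stored in an Erd\H{o}s tree. It therefore ignores how large the two kinds of certificate are and how hard they are to evaluate, and this is what matters to a termination prover (see \cite{CSZ} for an experimental comparison).

We ask the same question at the scale of polynomial time: what can be proved with a transition invariant which is itself feasible? States will have polynomial length, so runs may be exponentially long, and the invariant and its weights will be computable in polynomial time. In this setting we determine the strength of the rule exactly.
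\begin{enumerate}
\item Over Cook's theory $\PV$, the soundness of the rule is equivalent to $\Sigma^b_2$ induction, that is, to Buss's theory $\Tw2$. Two relations already give the full strength (Theorem \ref{thm:equivalence}).
\item Consider deterministic programs with polynomial-time steps, whose output is certified by a polynomial-time state invariant. Those having a polynomial-time inductive transition invariant solve exactly the search problems reducible to $\CPLS$, coloured polynomial local search. So do those having a lexicographic ranking function with exponentially many components, if each component and the position of the decrease are computable in polynomial time (Theorem \ref{thm:search}).
\item Every relation with such an invariant has a single ranking function into $\NN$ computable in polynomial time with a $\Sigma^p_2$ oracle (Proposition \ref{prop:rank}).
\end{enumerate}

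Polynomial-time ranking functions correspond instead to the class $\PLS$ \cite{JPY} and to the theory $\Tw1$ \cite{BK}. The problem $\CPLS$ was introduced by Kraj\'{\i}\v{c}ek, Skelley and Thapen \cite{KST}, who proved it complete for the search problems of $\Tw2$. The closest earlier results concern the case in which $T$ is transitive, as in the method of \cite{KSTW}. Soundness is then the ordering principle. Relative to an oracle, this principle is unprovable in $\Tw1$ \cite{CK} and too weak to give $\CPLS$ \cite{KT}. Combining the last result with ours, we obtain an oracle problem which is solved by a program with an invariant made of two relations, and by no program with a ranking function or a transitive invariant, all in the polynomial-time sense of item 2 (Corollary \ref{cor:separation}). We know of no earlier classification of inductive invariants at this scale.

The upper bounds are the difficult part. Along a run, the set of the $z$ such that $T(z,x)$ grows strictly with the current state $x$. So it is enough to know that a Boolean matrix, with exponentially many rows and columns, has a lexicographically least row. Since comparing two rows takes a quantifier, the obvious induction on the number of rows needs $\Tw3$. We show that $\Tw2$ suffices (Theorem \ref{thm:least}).

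The proof has three steps. First we develop in $\Sw3$ a way of certifying that one half of a set is smaller than the whole, which works for all columns of the matrix at once. Measuring sets by hash functions in bounded arithmetic is due to Je\v{r}\'abek \cite{Jer}. His theory $\APC$ assumes the weak pigeonhole principle for $\mathrm{P}^{\mathrm{NP}}$ functions, while we have it only for $\Sigma^b_1$ relations, so a different construction is needed. Next we use these certificates to close in on the least row, following the idea of the halving algorithm of learning theory \cite{Lit,BCGKT}. Finally Buss's conservation theorem takes us from $\Sw3$ to $\Tw2$. Section \ref{sec:upper} applies the result to transition invariants, and Section \ref{sec:viceversa} proves the converses.

\section{The least row of a matrix}\label{sec:row}

We begin with some standard facts about bounded arithmetic \cite{Buss86,Kra}. The language has a symbol for each polynomial-time function, and the base theory is $\PV$. The functions may query an oracle: except for Corollary \ref{cor:separation}, everything below holds both with and without one. The $\Sigma^b_i$ and $\Pi^b_i$ formulas have at most $i$ alternating blocks of bounded quantifiers, starting with $\exists$ and $\forall$ respectively. Parameters are allowed everywhere. Inside a theory, a \emph{polynomial-time} set or function is one given by a quantifier-free formula or by a term.

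We write $[a]=\{0,\dots,a-1\}$, and $|a|$ for the number of binary digits of $a$. A number of the form $|a|$ is a \emph{length}. Lengths are closed under sum and product, and $b^l$ exists whenever $l$ is a length. A \emph{list} is a coded sequence. For a length $K$, ``$Z$ has at least $K$ elements'' means that there is a list of $K$ distinct elements of $Z$.

The theory $\Tw{i}$ is $\PV$ with $\Sigma^b_i$ induction, and $\Sw{i}$ is $\PV$ with $\Sigma^b_i$ induction up to lengths. For $i\geq1$ we use the following.
\begin{itemize}
\item $\Sw{i}\subseteq\Tw{i}\subseteq\Sw{i+1}$.
\item $\Sw{i}$ proves that $\Sigma^b_i$ formulas are closed under universal quantifiers bounded by a length.
\item $\Tw{i}$ proves that every nonempty bounded $\Sigma^b_i$ set has a least and a greatest element.
\item (Buss \cite{Buss90}) If $\Sw{i+1}$ proves the universal closure of a $\Sigma^b_{i+1}$ formula, so does $\Tw{i}$.
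\end{itemize}

\begin{definition}
Let $M:[a]\times[a]\to\{0,1\}$. We write $y\prec x$ if the row $y$ of $M$ is lexicographically smaller than the row $x$:
\[
\exists z<a\,\bigl(M(y,z)=0\wedge M(x,z)=1\wedge\forall z'<z\ M(y,z')=M(x,z')\bigr).
\]
An element $x$ of a set $X$ is a \emph{least row in $X$} if $y\prec x$ for no $y\in X$.
\end{definition}

For a polynomial-time $M$ the relation $\prec$ is $\Sigma^b_2$. Provably in $\Tw1$ it is irreflexive and transitive, and any two rows are either equal or comparable. All lemmas of this section are proved in $\Sw3$.

\subsection{Two pigeonhole lemmas}

A relation from $A$ to $B$ is \emph{total} if it relates each element of $A$ to at least one element of $B$. It is \emph{injective} if it never relates two elements of $A$ to the same element of $B$. We identify a product of intervals with an interval by mixed radix notation. The first lemma is the weak pigeonhole principle of \cite{PWW,MPW}. We repeat its proof because the quantifier complexity matters.

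\begin{lemma}\label{lem:wphp}
If $a\geq1$, no $\Sigma^b_1$ relation from $[2a]$ to $[a]$ is total and injective.
\end{lemma}

\begin{proof}
Suppose that $R$ is, and let $q=|a|$. For $u,x,y\in\bits{q}$, let $e_1,\dots,e_{2q}$ be the bits of $ux$. Let $Q(u,x;y)$ say that there are $y_0=0,y_1,\dots,y_{2q}=y$ in $[a]$ such that $R(2y_{i-1}+e_i,y_i)$ for $1\leq i\leq 2q$. Then $Q$ is a total injective $\Sigma^b_1$ relation from $\bits{q}\times\bits{q}$ to $\bits{q}$.

For a list $p$ of elements of $\bits{q}\cup\{*\}$ we define a relation $P_p$ on $\bits{q}$. It is the identity if $p$ is empty, and
\begin{align*}
P_{pu}(x,y)&\iff\exists x'\,\bigl(Q(u,x;x')\wedge P_p(x',y)\bigr)\qquad(u\in\bits{q}),\\
P_{p*}(x,y)&\iff\exists v,x'\,\bigl(Q(x,v;x')\wedge P_p(x',y)\bigr).
\end{align*}
By quantifying over the list of intermediate values we obtain a single $\Sigma^b_1$ formula in $p,x,y$. By comparing two such lists from the end we see that each $P_p$ is injective.

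We prove by $\Sigma^b_3$ induction on $i\leq q$ that there are a list $p$ with $i$ entries and $\beta\in\bits{i}$ such that $P_p$ relates every $x$ to some extension of $\beta$. The case $i=0$ is clear. Given $p$ and $\beta$, the composition of $Q$ and $P_p$ relates every pair $(u,x)$ to an extension of $\beta$. If for some $u$ it relates all pairs $(u,x)$ to extensions of $\beta0$, take $pu$ and $\beta0$. Otherwise for each $u$ it relates some pair $(u,v)$ to an extension of $\beta1$, and we take $p*$ and $\beta1$. For $i=q$ this contradicts the injectivity of $P_p$.
\end{proof}

\begin{lemma}\label{lem:collisions}
Let $q$ and $2^d$ be lengths. Every total $\Sigma^b_1$ relation from $\bits{d(q+1)}$ to $\bits{q}$ relates $2^d$ distinct strings to the same $y$.
\end{lemma}

\begin{proof}
We prove by induction on $i\leq d$ the following $\Pi^b_2$ statement: every string $\tau$ with $(d-i)(q+1)$ bits has $2^i$ distinct extensions related to a common $y$. For $i=0$ this is totality. Assume it for $i<d$, and let $\tau$ have $(d-i-1)(q+1)$ bits. Relate $\beta\in\bits{q+1}$ to $y$ if $\tau\beta$ has $2^i$ distinct extensions related to $y$. This relation is $\Sigma^b_1$ and total. By Lemma \ref{lem:wphp} two different $\beta$ share some $y$, and together they give $2^{i+1}$ extensions of $\tau$.
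\end{proof}

\subsection{Shifts and seeds}

From now on $n\geq1$ is a length, and
\[
G=3n+1,\quad d=10|G|,\quad L=2^d,\quad r=dG,\quad \nu=4G(r+2),\quad K_0=4G\nu .
\]
Since $G^{10}<L\leq(2G)^{10}$, all these numbers are lengths, bounded by a polynomial in $n$. From $G\geq4$ and $r\leq10G^2$ we get
\begin{equation}\label{eq:L}
G^2K_0=16G^4(r+2)\leq256G^6\leq G^{10}<L.
\end{equation}

The next lemma uses translates of a set, in the manner of Lautemann \cite{Lau}. We write $\ZZ_m$ for the integers modulo $m$.

\begin{lemma}\label{lem:shifts}
Let $j\leq n$ and let $B_0,B_1$ be disjoint $\Sigma^b_1$ subsets of $[2^n]\times\ZZ_{2^j}$. There is a list of elements $s^b_c\in\ZZ_{2^j}$, for $b<2$ and $c<G$, with the following property. For all $z<2^n$ and $u_0,u_1\in\ZZ_{2^j}$ there are $b$ and $c$ such that $(z,u_b-s^b_c)\notin B_b$.
\end{lemma}

\begin{proof}
Otherwise each list $s$ has a witness, that is, a triple $(z,u_0,u_1)$ with $(z,u_b-s^b_c)\in B_b$ for all $b,c$. Given $s$ and $\varepsilon\in\bits{G}$, form a code from any witness for $s$ and from the $G$ pairs $(u_0-s^0_c,\,u_1-s^1_c)$, where the $c$-th pair is written in reverse order if $\varepsilon_c=1$. This defines a total $\Sigma^b_1$ relation from the pairs $(s,\varepsilon)$ to the codes.

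The relation is injective. Indeed, if $v$ is the first entry of the $c$-th pair of the code, then $(z,v)\in B_{\varepsilon_c}$. As $B_0$ and $B_1$ are disjoint, the code determines $\varepsilon$, and then it determines $s$. But there are $2^{2jG+3n+1}$ pairs $(s,\varepsilon)$ and at most $2^{2jG+3n}$ codes, against Lemma \ref{lem:wphp}.
\end{proof}

We also need a family of functions from $[2^n]$ to $[G]$, indexed by \emph{seeds} $\sigma\in\bits{r}$, such that each small set is split unevenly by only few seeds. This is a kind of two-source extractor \cite{CG}. Given $F:\bits{r}\times[2^n]\to[G]$ and a list $E$ of pairs from $[2^n]\times[G]$, a \emph{hit} of $\sigma$ in $E$ is a pair $(x,c)$ which occurs in $E$ and satisfies $F(\sigma,x)=c$. Hits are counted without repetition, so distinct hits of $\sigma$ have distinct first entries.

\begin{lemma}\label{lem:seeds}
Let $K_0\leq K\leq2K_0$ and $e=\lfloor GK-K/2\rfloor$. There is a function $F$, computed in polynomial time from a table of size polynomial in $n$, with the following property. For every list $E$ of at most $e$ pairs and every list of $L$ distinct seeds, one of these seeds has fewer than $K$ hits in $E$.
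\end{lemma}

\begin{proof}
Let $m=(\nu L)^2(r+n)$. We first claim that any $\nu L$ distinct numbers below $2^{r+n}$ remain distinct modulo some $\mu$ with $m\leq\mu\leq2m$. The product $\Delta$ of their positive differences satisfies $0<\Delta<2^m$, and it is enough to find a $\mu$ which does not divide $\Delta$. As in \cite{Nair} we use
\[
0<\sum_{i=0}^{m}\binom{m}{i}\frac{(-1)^i}{m+i}=\frac{m!}{m(m+1)\cdots(2m)}\leq2^{-m}.
\]
The identity comes from taking $m$ successive differences of $1/t$, a calculation which $\PV$ can carry out because $m$ is a length. If all of $m,\dots,2m$ divided $\Delta$, then $\Delta$ times the sum would be an integer strictly between $0$ and $1$. This proves the claim.

A \emph{table} $\tau$ has an entry $\tau(\mu,\rho)\in[G]$ for all $m\leq\mu\leq2m$ and $\rho<\mu$. Let $A$ be the number of entries, and put
\[
F_\tau(\sigma,x)=\Bigl(\sum_{\mu=m}^{2m}\tau\bigl(\mu,(\sigma2^n+x)\bmod\mu\bigr)\Bigr)\bmod G.
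\]
Suppose that no $F_\tau$ is as required. Then each $\tau$ has a witness, made of a list $E$ and of distinct seeds $\sigma_0,\dots,\sigma_{L-1}$, each with at least $K$ hits in $E$. By repeating an entry we may assume that $E$ has exactly $e$ entries.

Take a table $\tau$ together with numbers $a_{l,i}<K-\nu$, for $l<L$ and $i<\nu$. Take any witness for $\tau$. For each $l$ select $\nu$ hits of $\sigma_l$, one at a time: at turn $i$, select the hit in place $a_{l,i}$ in the increasing enumeration of those not yet selected. The numbers $\sigma_l2^n+x$, where $(x,c)$ is selected for $l$, are $\nu L$ distinct numbers below $2^{r+n}$. Let $\mu$ be the least modulus given for them by the claim. Delete from $\tau$ the $\nu L$ entries $\tau(\mu,(\sigma_l2^n+x)\bmod\mu)$. Form a code from
\begin{itemize}
\item the list $E$ and the $L$ seeds;
\item the first positions in $E$ of the selected hits, in order of selection;
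\item the sequence of the remaining $A-\nu L$ entries of $\tau$.
\end{itemize}
This defines a total $\Sigma^b_1$ relation from the pairs $(\tau,a)$ to the codes.

The relation is injective. The code gives the selected hits, hence $\mu$ and the places of the deleted entries. For a hit $(x,c)$ selected for $l$, the equation $F_\tau(\sigma_l,x)=c$ contains exactly one deleted entry and so determines it. Thus the code gives $\tau$, then all the hits, and then the numbers $a_{l,i}$.

There are $G^A(K-\nu)^{\nu L}$ pairs $(\tau,a)$. Since $2^nG\leq2^G$, there are at most $2^{eG+rL}e^{\nu L}G^{A-\nu L}$ codes. From $G\nu\leq K/4$ we get
\[
\frac{G(K-\nu)}{e}\geq\frac{GK-K/4}{GK-K/2}\geq1+\frac1{4G}.
\]
Moreover $(1+\frac1{4G})^{4G}\geq2$. So the ratio of the first number to the second is at least
\[
2^{(r+2)L}\cdot2^{-eG-rL}=2^{2L-eG}.
\]
By \eqref{eq:L} we have $eG<2G^2K_0<2L$. The ratio is therefore at least $2$, against Lemma \ref{lem:wphp}.
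\end{proof}

\subsection{From a set to its halves}

Fix a polynomial-time matrix $M:[2^n]\times[2^n]\to\{0,1\}$.

\begin{definition}
Let $Z\subseteq[2^n]$ and $h:[2^n]\to\NN$ be polynomial-time, and let $j\leq n$.
\begin{enumerate}
\item The \emph{halves} of $Z$ at column $z$ are the sets $Z^{z,b}=\{x\in Z:M(x,z)=b\}$, for $b<2$.
\item For a length $K$, we write $\load_j(Z,h)\geq K$ if $h$ is constant modulo $2^j$ on some $K$ distinct elements of $Z$. The inequalities $\load_j(Z,h)<K$ and $\load_j(Z,h)\leq K$ have the corresponding meanings. They are $\Pi^b_1$.
\item A \emph{perturbation} is a function $g(x)=s_{F_\tau(\sigma,x)}$, given by a table $\tau$, a seed $\sigma$ and numbers $s_0,\dots,s_{G-1}<2^n$.
\end{enumerate}
\end{definition}

The description of a perturbation has size bounded by a fixed polynomial in $n$. The inequality $\load_j(Z,h)\leq K$ will stand for the statement that $Z$ has at most $K2^j$ elements. The next lemma improves this bound for one half of $Z$. It is essential that $g_0$ and $g_1$ do not depend on the column.

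\begin{lemma}[Halving]\label{lem:halving}
Let $j\leq n$, $K_0\leq K\leq2K_0$ and $\load_j(Z,h)\leq K$. There are perturbations $g_0,g_1$ such that for every $z<2^n$
\[
\load_j(Z^{z,0},h+g_0)<K\quad\text{or}\quad\load_j(Z^{z,1},h+g_1)<K.
\]
\end{lemma}

\begin{proof}
We compute modulo $2^j$. Let $B_b$ be the set of the pairs $(z,v)$ such that $h(x)=v$ for more than $K/2$ elements $x$ of $Z^{z,b}$. These sets are $\Sigma^b_1$, and they are disjoint because $\load_j(Z,h)\leq K$. Take the $s^b_c$ from Lemma \ref{lem:shifts} and $F$ from Lemma \ref{lem:seeds}. For a seed $\sigma$ put
\[
g^\sigma_b(x)=s^b_{F(\sigma,x)}.
\]
Suppose that no pair $g^\sigma_0,g^\sigma_1$ is as required. Relate $\sigma$ to $(z,u_0,u_1)$ if, for both values of $b$, there are $K$ distinct $x\in Z^{z,b}$ with $h(x)+g^\sigma_b(x)=u_b$. This is a total $\Sigma^b_1$ relation from $\bits{d(3n+1)}$ to $\bits{3n}$. By Lemma \ref{lem:collisions} it relates $L$ distinct seeds to one triple $(z,u_0,u_1)$.

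By the choice of the $s^b_c$, there are $b$ and $c_0$ with $(z,u_b-s^b_{c_0})\notin B_b$. For this $b$ let
\[
E=\{(x,c):x\in Z^{z,b},\ c<G,\ h(x)=u_b-s^b_c\}.
\]
Each $c$ contributes at most $K$ pairs to $E$, and $c_0$ contributes at most $K/2$. So a list of distinct elements of $E$ has at most $GK-K/2$ entries. There is a longest such list, and it enumerates $E$.

Let $\sigma$ be one of the $L$ seeds. If $x\in Z^{z,b}$ and $h(x)+g^\sigma_b(x)=u_b$, then $(x,F(\sigma,x))\in E$. Hence each of the $L$ seeds has at least $K$ hits in $E$, which contradicts the choice of $F$.
\end{proof}

Given $g_0,g_1$ as in the lemma, let $P=\{z:\load_j(Z^{z,0},h+g_0)\geq K\}$. This set is $\Sigma^b_1$. If $\chi_P$ is its characteristic function, the conclusion of the lemma gives
\begin{equation}\label{eq:P}
\load_j(Z^{z,b},h+g_b)<K\qquad\text{whenever }b=\chi_P(z).
\end{equation}

\subsection{Finding the least row}

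\begin{definition}
A set $Z\subseteq[2^n]$ is \emph{deep} if there is $x<2^n$ such that every $y\prec x$ belongs to $Z$.
\end{definition}

For a polynomial-time $Z$ this is a $\Sigma^b_3$ property. The intersection of two deep sets is deep: of the two witnesses, take one whose row is not larger than the other.

\begin{lemma}\label{lem:deep}
Assume that there is no least row in $[2^n]$. For every $\Sigma^b_1$ set $P$ there is $t<2^n$ such that $\{x:M(x,t)=\chi_P(t)\}$ is deep.
\end{lemma}

\begin{proof}
Let $A(y,t)$ be the $\Pi^b_1$ formula $\forall z<t\,(z\in P\rightarrow M(y,z)=0)$. Call $t<2^n$ \emph{low} if $t\notin P$ and some $y$ satisfies both $A(y,t)$ and $M(y,t)=0$. Being low is a $\Sigma^b_2$ property. We use twice the following observation.
\begin{quote}
$(*)$ If $A(y,t)$ holds, $y'\prec y$, and the rows $y'$ and $y$ first differ at $z<t$, then $z$ is low.
\end{quote}
Indeed $M(y,z)=1$ gives $z\notin P$, while $A(y',z)$ holds and $M(y',z)=0$.

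Suppose first that some column is low. Let $t$ be the least one, with witness $y$, and let $y'\prec y$. By $(*)$ the two rows do not first differ before $t$. They do not first differ at $t$ either, since $M(y,t)=0$. Hence $M(y',t)=0=\chi_P(t)$, as required.

Now suppose that no column is low. Let $t\leq2^n$ be the greatest number such that $A(y,t)$ holds for some $y$, and fix such a $y$. Let $y'\prec y$; at least one such $y'$ exists. By $(*)$ the two rows agree before $t$. Hence $t<2^n$ and $A(y',t)$ holds. By maximality $A(y',t+1)$ fails, so $t\in P$ and $M(y',t)=1=\chi_P(t)$, as required.
\end{proof}

\begin{theorem}\label{thm:least}
For every polynomial-time $M:[a]\times[a]\to\{0,1\}$ and every $\Sigma^b_2$ set $X\subseteq[a]$, the theory $\Tw2$ proves that if $X$ is nonempty, then there is a least row in $X$.
\end{theorem}

\begin{proof}
First let $a=2^n$ and $X=[a]$. The statement is then the universal closure of a $\Sigma^b_3$ formula, so by Buss's theorem we may argue in $\Sw3$. Assume that there is no least row.

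For $t\leq nK_0$ write $t=iK_0+l$ with $l<K_0$, and put
\[
j(t)=n-i,\qquad K(t)=2K_0-l.
\]
For a list $W$ of pairs $(z,b)$, let $Z_W$ be the set of the $x<2^n$ such that $M(x,z)=b$ for all $(z,b)$ in $W$. We prove the following by induction on $t\leq nK_0$.
\begin{quote}
There are a list $W$ of $t$ pairs and a list of $t$ perturbations such that $Z_W$ is deep and $\load_{j(t)}(Z_W,h)\leq K(t)$, where $h(x)$ is $x$ plus the sum of the values of these perturbations at $x$.
\end{quote}
Both lists have size polynomial in $n$, and $Z_W$ and $h$ are polynomial-time with the lists as parameters. So this is a $\Sigma^b_3$ induction up to a length.

For $t=0$ the set $[2^n]$ is deep and $h$ is injective modulo $2^n$. Assume the statement for $t<nK_0$. Apply Lemma \ref{lem:halving} to $Z_W$, $h$, $j(t)$ and $K(t)$, and let $P$ be the set in \eqref{eq:P}. Lemma \ref{lem:deep} gives a column $z$ such that, for $b=\chi_P(z)$, the half $Z_W^{z,b}$ is deep. Append $(z,b)$ to $W$ and $g_b$ to the perturbations. By \eqref{eq:P} the new load modulo $2^{j(t)}$ is at most $K(t)-1$. If $l+1<K_0$ we are done. Otherwise this load is at most $K_0$. Then the load modulo $2^{j(t)-1}$ is at most $2K_0$, and again we are done.

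For $t=nK_0$ we have $j(t)=0$, so the deep set $Z_W$ has at most $2K_0$ elements. But there is no least row. So, by $\Sigma^b_2$ induction up to a length, below any $x$ there is a $\prec$-descending list with $2K_0+1$ entries, and these are distinct. This is a contradiction.

Now let $X=\{x<a:\exists y<b\,\forall u<b\ \theta(x,y,u)\}$, where $\theta$ is quantifier-free and $b\geq1$. We argue in $\Tw2$. Define a new matrix with a row for each pair $(x,y)\in[a]\times[b]$. Its entry in column $u<b$ is $0$ if $\theta(x,y,u)$ holds and $1$ otherwise. These $b$ entries are followed by the row $x$ of $M$. Make the matrix square, with side $2^n$ for some $n\geq1$, by adding zero columns and repeating a row. By the first part it has a least row $(x,y)$. Since $X$ is nonempty, some row begins with $b$ zeros, hence so does this one, and $x\in X$. If $x'\in X$ has witness $y'$ and $x'\prec x$, then the row $(x',y')$ precedes the row $(x,y)$, which is impossible.
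\end{proof}

\section{An upper bound for the Termination Theorem}\label{sec:upper}

We now state the rule of \cite{PR} for a bounded set of states. We read $R(x,y)$ as ``there is a step from $x$ to $y$''.

\begin{definition}\label{def:invariant}
Let $S\subseteq[a]$ and let $R$ be a binary relation. An \emph{inductive transition invariant} for $R$ on $S$ consists of relations $T_1,\dots,T_k$ and weights $w_1,\dots,w_k:S\to\NN$ such that, with $T=T_1\cup\dots\cup T_k$, for all $x,y,y'\in S$ and all $i$:
\begin{itemize}
\item[(I1)] $R(x,y)$ implies $T(x,y)$;
\item[(I2)] $T(x,y)$ and $R(y,y')$ imply $T(x,y')$;
\item[(I3)] $T_i(x,y)$ implies $w_i(y)<w_i(x)$.
\end{itemize}
It is \emph{polynomial-time} if $S$, the $T_i$ and the $w_i$ are. It is \emph{transitive} if $T$ is transitive on $S$.
\end{definition}

By (I3), $T$ is irreflexive on $S$. Conversely, every irreflexive $T$ on $S\subseteq[a]$ splits into two relations satisfying (I3):
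\begin{equation}\label{eq:split}
\begin{aligned}
T_1&=\{(x,y)\in T:y<x\},&w_1(x)&=x,\\
T_2&=\{(x,y)\in T:y>x\},&w_2(x)&=a-x.
\end{aligned}
\end{equation}
So on a bounded set of states an invariant is a certificate that no state repeats, as in the reduction of liveness to safety of \cite{BAS}.

\subsection{From transition invariants to rows}

Given an invariant, let $M_T(x,z)=0$ if $z\in S$ and $T(z,x)$, and let $M_T(x,z)=1$ otherwise.

\begin{lemma}[$\Tw1$]\label{lem:rows}
Suppose that $T$ is a polynomial-time inductive transition invariant for $R$ on $S$, that $x,y\in S$ and that $R(x,y)$. Then $M_T(y,z)\leq M_T(x,z)$ for all $z$, and the inequality is strict for $z=x$. In particular $y\prec x$.
\end{lemma}

\begin{proof}
The inequality is (I2). By (I1) we have $M_T(y,x)=0$, and by (I3) we have $M_T(x,x)=1$. So the two rows differ, and at the first column where they do, the row $y$ has the entry $0$.
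\end{proof}

The Halving Lemma lets us replace each row by a short number, preserving the order. This turns an invariant into a ranking function for the same relation. The next proposition is about the standard model, with all data depending on an input in polynomial time.

\begin{proposition}\label{prop:rank}
If $R$ has a polynomial-time inductive transition invariant on $S\subseteq[a]$, there is $\rho:S\to\NN$, computable in polynomial time with a $\Sigma^p_2$ oracle, such that $\rho(y)<\rho(x)$ whenever $x,y\in S$ and $R(x,y)$.
\end{proposition}

\begin{proof}
We may assume that $a=2^n$. Let $M=M_T$. Given $x$, we compute $nK_0+1$ digits, starting from $Z=[2^n]$ and from the identity function $h$. At the beginning of round $t<nK_0$ we shall have $x\in Z$ and $\load_{j(t)}(Z,h)\leq K(t)$, with $j(t)$ and $K(t)$ as in Theorem \ref{thm:least}.

In round $t$, find the least description of a pair $g_0,g_1$ satisfying the conclusion of Lemma \ref{lem:halving}. That conclusion is $\Pi^b_1$, so binary search with a $\Sigma^p_2$ oracle finds it. Let $P$ be as in \eqref{eq:P}. By another such search find the first $z$ with $M(x,z)=\chi_P(z)$. If there is none, write the digit $2^n$, complete the sequence with zeros and stop. Otherwise let $b=M(x,z)$. Write the digit $z$ if $b=0$, and the digit $2^{n+1}-z$ if $b=1$. Then replace $Z$ by $Z^{z,b}$ and $h$ by $h+g_b$. By \eqref{eq:P} the bound on the load holds for $t+1$.

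After the last round $Z$ has at most $2K_0$ elements. List them with the oracle, and let the final digit be the number of those $y\in Z$ with $y\prec x$. Let $\rho(x)$ be the number with these digits in base $2^{n+1}+2K_0$.

The digit of a round records where, and in which direction, the row $x$ first departs from the row $1-\chi_P$. It is thus weakly increasing in the row. If $y\prec x$ and the two computations have written the same digits so far, neither has stopped and they have the same $Z$ and $h$. If this lasts through all rounds, the final digit of $y$ is smaller than that of $x$. Hence $y\prec x$ implies $\rho(y)<\rho(x)$, and Lemma \ref{lem:rows} concludes the proof.
\end{proof}

\subsection{Main Theorem}

\begin{definition}
The \emph{termination scheme} consists of the universal closures of the following statements, where $k$ is a fixed number, $R$ is any formula and $X$ is $\Sigma^b_2$:
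\begin{quote}
if the polynomial-time data $T_1,\dots,T_k,w_1,\dots,w_k$ form an inductive transition invariant for $R$ on the polynomial-time set $S\subseteq[a]$, and $X\subseteq S$ is nonempty, then some $x\in X$ has no $R$-successor in $X$.
\end{quote}
\end{definition}

\begin{theorem}\label{thm:main}
$\Tw2$ proves the termination scheme.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:least} the matrix $M_T$ has a least row $x$ in $X$. By Lemma \ref{lem:rows} no $y\in X$ satisfies $R(x,y)$.
\end{proof}

We turn to programs. An \emph{NP search problem} is a polynomial-time relation $Q(v,y)$ such that each input $v$ has a solution $y$ of polynomial length. In the presence of an oracle, this condition and all the conditions below must hold for every oracle.

\begin{definition}\label{def:program}
A \emph{feasible program} assigns to each input $v$ a bound $a$, a set $S\subseteq[a]$, an initial state in $S$, a step function $f:S\to S$ and an output function $o$. All of them are computable in polynomial time, with $v$ as an extra argument. A state $x\in S$ is \emph{final} if $f(x)=x$.
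\begin{enumerate}
\item The program \emph{solves} $Q$ if $Q(v,o(x))$ for every $v$ and every final $x\in S$.
\item It \emph{has an invariant with $k$ relations} if the relation $\{(x,f(x)):x\in S\text{ not final}\}$ has an inductive transition invariant on $S$ with $k$ relations, polynomial-time uniformly in $v$.
\item It \emph{has a long ranking function} if there are $M:[a]\times[a]\to\{0,1\}$ and $\pi:S\to[a]$, polynomial-time uniformly in $v$, such that every non-final $x\in S$ satisfies
\[
M(f(x),\pi(x))<M(x,\pi(x))\quad\text{and}\quad\forall z<\pi(x)\ \ M(f(x),z)\leq M(x,z).
\]
\end{enumerate}
\end{definition}

The set $S$ is a state invariant which certifies the output, and this part of the definition cannot be dropped. If only the final state actually reached had to be correct, exhaustive search with a counter would solve every NP search problem. A long ranking function is a lexicographic ranking function with exponentially many Boolean components.

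We use $\CPLS$ in the form given in \cite{KT}. An instance consists of $a,b,c\geq1$, functions $f_i:[b]\to[b]$ for $i<a-1$, a function $u:[b]\to[c]$, and sets of colours $\Gamma(i,x)\subseteq[c]$ for $i<a$ and $x<b$. A solution is a witness to the failure of one of the following statements, which cannot all be true:
\begin{itemize}
\item[(C1)] $\Gamma(0,0)=\emptyset$;
\item[(C2)] $\Gamma(i+1,f_i(x))\subseteq\Gamma(i,x)$ for all $i<a-1$ and $x<b$;
\item[(C3)] $u(x)\in\Gamma(a-1,x)$ for all $x<b$.
\end{itemize}
A problem $Q$ \emph{reduces to} $\CPLS$ if each input $v$ determines an instance whose parameters, functions and colour relation are computable in polynomial time, and any solution of that instance can be turned into a solution for $v$ in polynomial time. By \cite{KST}, every NP search problem which $\Tw2$ proves to have solutions on all inputs reduces to $\CPLS$.

\begin{proposition}\label{prop:upper}
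A feasible program with an invariant has a long ranking function. If $Q$ is solved by a feasible program with a long ranking function, then $Q$ reduces to $\CPLS$.
\end{proposition}

\begin{proof}
For the first claim take $M=M_T$ and $\pi(x)=x$, by Lemma \ref{lem:rows}.

For the second, let $Q'$ be the following NP search problem. Given $v$, find either a final state in $S$, or a counterexample to one of these conditions: the initial state lies in $S$; $f$ maps $S$ into $S$; $M$ and $\pi$ satisfy Definition \ref{def:program}(3). Then $\Tw2$ proves that $Q'$ always has a solution. Indeed, if there is no counterexample, Theorem \ref{thm:least} gives a least row $x$ in $S$. This state is final, since otherwise $f(x)\in S$ and $f(x)\prec x$. Hence $Q'$ reduces to $\CPLS$. Since in fact there are no counterexamples, every solution of $Q'$ is a final state, and $o$ turns it into a solution of $Q$.
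\end{proof}

\section{Vice versa}\label{sec:viceversa}

In this section we show that Theorem \ref{thm:main} and Proposition \ref{prop:upper} are sharp. Both converses use one construction, in which a search is restarted each time it meets a colour.

Suppose we are given a bounded set of \emph{nodes}. Each node $q$ has a level $\lev(q)\in\NN$ and a set of colours $C(q)$, taken from a fixed interval. There is a node $q_0$ with $C(q_0)=\emptyset$. All these data are polynomial-time. A \emph{state} is a triple $(p,z,q)$, where $p$ and $q$ are nodes and $z\in C(p)\setminus C(q)$. There are two kinds of move:
\begin{itemize}
\item an \emph{advance} from $(p,z,q)$ to $(p,z,q')$, where $\lev(q')>\lev(q)$ and $C(q')\subseteq C(q)$;
\item a \emph{restart} from $(p,z,q)$ to $(q,z',q_0)$, where $z'\in C(q)$.
\end{itemize}
Both lead from states to states. Here $q$ is the current node, and $p$ and $z$ record the cause of the last restart.

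\begin{lemma}[$\PV$]\label{lem:restart}
The set of all moves has a polynomial-time inductive transition invariant with two relations on the set of states.
\end{lemma}

\begin{proof}
For states $s=(p,z,q)$ and $s'=(p',z',q')$ define
\[
T(s,s')\iff z\notin C(q')\wedge\bigl(z\notin C(p')\vee\lev(q)<\lev(q')\bigr).
\]
This relation is irreflexive because $z\in C(p)$. By \eqref{eq:split} it remains to check (I1) and (I2).

Suppose that $s$ moves to $s'$. After an advance, $z\notin C(q')$ and the level has increased. After a restart, $C(q')=\emptyset$ and $p'=q$, so $z\notin C(p')$. This proves (I1).

Suppose that $T(s,s')$ holds and that $s'$ moves to $s''=(p'',z'',q'')$. After an advance, $C(q'')\subseteq C(q')$, $p''=p'$ and $\lev(q'')>\lev(q')$, so both conjuncts are preserved. After a restart, $C(q'')=\emptyset$ and $p''=q'$, so the first conjunct of $T(s,s')$ gives $z\notin C(p'')$. This proves (I2).
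\end{proof}

\begin{theorem}\label{thm:equivalence}
Over $\PV$ the following are equivalent:
\begin{enumerate}
\item $\Sigma^b_2$ induction;
\item the termination scheme;
\item the termination scheme restricted to $k=2$, to $\Pi^b_1$ relations $R$, and to $X=S$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:main} we only have to show that 3 implies 1. Suppose that induction fails up to $c$ for the formula $\psi(i)\equiv\exists y<b\,\forall z<b\ \theta(i,y,z)$, where $\theta$ is quantifier-free. Thus $\psi(0)$ holds, $\psi(i)$ implies $\psi(i+1)$ for $i<c$, and $\psi(c)$ fails.

Take as nodes the pairs $(i,y)$ with $i\leq c$ and $y<b$, and put
\[
\lev(i,y)=i,\qquad C(i,y)=\{z<b:\neg\theta(i,y,z)\}.
\]
Then $\psi(i)$ says that some node of level $i$ has no colour. Let $q_0$ be such a node of level $0$. Let $S$ be the set of states and $R$ the set of moves, which is $\Pi^b_1$. The node $(c,0)$ has some colour $z$, so $((c,0),z,q_0)\in S$.

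Every state $(p,z,q)$ has a successor. If $q$ has a colour, we can restart. If it has none, then $\psi(\lev(q))$ holds. So $\lev(q)<c$, some node of the next level has no colour, and we can advance to it. By Lemma \ref{lem:restart} this contradicts 3.
\end{proof}

For $\CPLS$ one more idea is needed. A program cannot test the inclusion (C2) in one step, and yet its invariant has to be valid on every instance, including those where (C2) fails. We therefore pass from a node to the next by changing one colour at a time.

\begin{theorem}\label{thm:search}
For an NP search problem $Q$ the following are equivalent:
\begin{enumerate}
\item $Q$ is solved by a feasible program having an invariant with two relations;
\item $Q$ is solved by a feasible program having an invariant with $k$ relations, for some $k$;
\item $Q$ is solved by a feasible program having a long ranking function;
\item $Q$ reduces to $\CPLS$.
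\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition \ref{prop:upper} we only have to show that 4 implies 1. Take the instance of $\CPLS$ determined by the input. Let $N(0,0)=\emptyset$, and let $N(i,x)=\Gamma(i,x)$ for all other pairs.

The nodes are the triples $(i,x,t)$ with $i<a-1$, $x<b$ and $t\leq c$, the triples $(a-1,x,0)$ with $x<b$, and an extra node $*$ of level $0$ with $C(*)=\{0\}$. Put $\lev(i,x,t)=i(c+1)+t$ and $C(a-1,x,0)=N(a-1,x)$. For $i<a-1$ put
\[
C(i,x,t)=\bigl(N(i+1,f_i(x))\cap[t]\bigr)\cup\bigl(N(i,x)\setminus[t]\bigr).
\]
The node $q_0=(0,0,0)$ has no colour. Let $S$ be the set of the states $(p,z,q)$ with $q\neq*$, and let $(*,0,q_0)$ be the initial state. In a state whose current node is $(i,x,t)$, the program acts as follows.
\begin{itemize}
\item Let $i<a-1$ and $t<c$. If $t\in N(i+1,f_i(x))\setminus N(i,x)$, the state is final. Otherwise the program advances to $(i,x,t+1)$. Only the colour $t$ can change, and it is not gained.
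\item Let $i<a-1$ and $t=c$. The program advances to $(i+1,f_i(x),0)$, which has the same colours.
\item Let $i=a-1$. If $u(x)\notin N(i,x)$, the state is final. Otherwise the program restarts with the colour $u(x)$.
\end{itemize}
Each step is computable in polynomial time, stays in $S$ and is a move. So the invariant of Lemma \ref{lem:restart} is an invariant of this program. Since $T$ is irreflexive, every move changes the state, and the only final states are those named above.

A final state gives a pair $(i,x)$ and a colour $y\notin N(i,x)$ such that either $i<a-1$ and $y\in\Gamma(i+1,f_i(x))$, or $i=a-1$ and $y=u(x)$. If $y\notin\Gamma(i,x)$, this refutes (C2) or (C3). If $y\in\Gamma(i,x)$, then $(i,x)=(0,0)$ and this refutes (C1). The output function applies the reduction to this solution of $\CPLS$.
\end{proof}

With one relation the same definition gives exactly the problems reducible to $\PLS$. Indeed the weight is then a cost which decreases at each step. Conversely, a local search which stops at a local optimum has the invariant ``the cost has decreased'', which is transitive. Thus the whole increase in strength comes from the second relation, and we can now see that in the oracle setting it is real.

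\begin{corollary}\label{cor:separation}
Let the functions and colours of $\CPLS$ be given by the oracle. This problem is solved by a feasible program having an invariant with two relations. It is not solved by any feasible program having a transitive invariant, with any number of relations. In particular it is not solved by any feasible program having a polynomial-time ranking function into $\NN$.
\end{corollary}

\begin{proof}
The first claim is Theorem \ref{thm:search}. Suppose that a program with a transitive invariant $T$ solves $\CPLS$. Let $Q'$ ask for a final state in $S$, or for a counterexample to one of these conditions: the initial state lies in $S$; $f$ maps $S$ into $S$; (I1) holds; $T$ is a strict partial order on $S$. As before, $\CPLS$ reduces to $Q'$.

The theory $\APC$ proves that every polynomial-time partial order on a nonempty bounded set has a maximal element \cite{BKT}. If there is no counterexample, a $T$-maximal state is final. So $\APC$ proves that $Q'$ always has a solution. But Ko{\l}odziejczyk and Thapen \cite{KT} proved that, in the oracle setting, $\CPLS$ does not reduce to any NP search problem with this property.

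Finally, a ranking function $w$ gives the transitive invariant $w(y)<w(x)$.
\end{proof}

\end{document}
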